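# The Price of a Minimum Fleet in the Random Vehicle Routing Problem with Time Windows

Claude

*Autonomous unpublished manuscript*

## Abstract

Bramel and Simchi-Levi studied the Vehicle Routing Problem with Time Windows for $n$ i.i.d. customers whose locations are independent of their other parameters. They proved that the shortest solution has length asymptotic to $2\gamma E(d)n$, where $\gamma n$ is the asymptotic minimum fleet size and $E(d)$ is the mean distance to the depot. We show that this formula fails, by an arbitrarily large factor, under the common convention of minimizing the fleet first.

For arbitrarily small $\gamma$ and any constant $D$, we construct a distribution in their model, with a bounded but nonuniform location density, that has the following property. Almost surely, every solution using at most $Dn^{3/4}$ vehicles above the minimum is asymptotically at least $1/(2\gamma)-1/2$ times as long as the shortest solution. No feasible solution is asymptotically more than $1/\gamma$ times as long. The exponent $3/4$ is optimal, since $O(n^{3/4}\log n)$ spare vehicles restore the formula for every distribution in the model. Without time windows, any number of spare vehicles tending to infinity restores it in probability, and a bounded number need not.

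## 1 Introduction

In the Vehicle Routing Problem with Time Windows (VRPTW), vehicles of limited capacity leave a depot to collect loads from customers, each of whom must be served during a prescribed interval. A solution can be judged by the number of vehicles it uses or by the distance they travel. Much of the *empirical* literature, beginning with Solomon (1987), gives absolute priority to the number of vehicles; see Bräysy and Gendreau (2005).

The *analytical* literature suggests that this priority costs nothing on large random instances. Bramel and Simchi-Levi (1996) showed that the optimal distance is asymptotically determined by the minimum number of machines in an associated scheduling problem. The solutions they construct are optimal to first order in both distance and fleet size. Bramel, Coffman, Shor and Simchi-Levi (1992) had obtained the corresponding formula without time windows, and Federgruen and van Ryzin (1997) treated a general class of packing constraints and gave convergence rates. For a different model, with a limit on route length, Li, Simchi-Levi and Desrochers (1992) proved a close worst-case relation between the two objectives.

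These results do not say what happens when the fleet must be exactly, or very nearly, minimal. The construction of Bramel and Simchi-Levi shows that $\epsilon n$ spare vehicles suffice for their formula, for any $\epsilon>0$. We know of no earlier lower bound on the number needed in this model.

In this paper we determine the worst-case number of spare vehicles up to a logarithmic factor: it is about $n^{3/4}$. Saving these last vehicles, a vanishing fraction of the fleet, can multiply the distance by any prescribed constant. The resulting routes are nearly half as long as those obtained by sending a separate vehicle to every customer. We also show that a polynomial number of spare vehicles is never needed without time windows.

The next section gives the model and the precise statements.

## 2 The Model

We use the model of Bramel and Simchi-Levi (1996). The depot is at the origin. Each vehicle has capacity 1, moves at unit speed and drives one route. It may wait, and it may leave and return to the depot at any time.

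Customer $k$ has a location $y_k\in\mathbb R^2$ and *parameters* $x_k=(w_k,e_k,s_k,l_k)$. Its load is $w_k$, and its service takes time $s_k$ and must lie within $[e_k,l_k]$. The locations are i.i.d. with a compactly supported law $\mu$. The parameters are i.i.d., independent of the locations, with a law $\Phi$ that has a continuous, hence bounded, density on
$$\mathcal C=\{(w,e,s,l)\in[0,1]^4: e+s\le l\}.$$
Write $d_k=\|y_k\|$ and $E(d)=\int\|y\|\,d\mu$, and assume $E(d)>0$. Let $d_{\max}$ be the largest norm in the support of $\mu$.

Let $M_n^*$ be the minimum number of *machines*, that is, vehicles with zero travel times, needed for the first $n$ customers. By subadditivity, $M_n^*/n\to\gamma$ almost surely for a constant $\gamma>0$, and $\mathbb E M_n^*\ge\gamma n$. Let $Z_n^*$ be the length of a shortest solution. The theorem of Bramel and Simchi-Levi is
$$\lim_{n\to\infty} Z_n^*/n=2\gamma E(d)\quad\text{(a.s.)}.\tag{1}$$

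Let $K_n^*\ge M_n^*$ be the minimum number of vehicles in a feasible solution. Let $Z_n^*(b)$ be the length of a shortest solution with at most $K_n^*+b$ vehicles, so that $Z_n^*(0)$ is the optimum when the fleet is minimized first. By the triangle inequality, *every* solution has length at most $2\sum_k d_k$. Hence
$$\limsup_{n\to\infty} Z_n^*(0)/Z_n^*\le 1/\gamma\quad\text{(a.s.)}.$$
Our main result is that about half of this trivial bound is attained, even with many spare vehicles.

**Theorem 2.1** *Let $r\ge4$ be even and let $D\ge0$. There are a compactly supported $\mu$ with a bounded density and a $\Phi$ with an infinitely differentiable density, both depending on $r$ and $D$ but not on $n$, such that $\gamma=3/(4r+2)$ and*
$$\liminf_{n\to\infty}\frac{Z_n^*(Dn^{3/4})}{Z_n^*}\ \ge\ \frac1{2\gamma}-\frac12\quad\text{(a.s.)}.$$

On these distributions, every heuristic that is asymptotically optimal for distance must eventually use more than $K_n^*+Dn^{3/4}$ vehicles. The exponent cannot be increased.

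**Theorem 2.2** *For all $\mu$ and $\Phi$ in the model there is a constant $C$ such that*
$$\lim_{n\to\infty} Z_n^*(Cn^{3/4}\log n)/n=2\gamma E(d)\quad\text{(a.s.)}.$$

For comparison, drop all time constraints, and let the loads be i.i.d. on $(0,1]$ and independent of the locations. Then $K_n^*=M_n^*$ is the optimal number of bins for the loads, and (1) holds for every load distribution (Bramel et al. 1992).

**Theorem 2.3** *Consider the problem without time windows.*

*(a) If $b_n\to\infty$, then $Z_n^*(b_n)/n\to2\gamma E(d)$ in probability.*

*(b) Let $\mu$ have a bounded density, and let the loads be uniform on $(0,u]$ with $2/3<u<1$. For every $\epsilon>0$ there is a $c>0$ such that, for each fixed $b\ge0$,*
$$\liminf_{n\to\infty}\ \mathbb P\Big(Z_n^*(b)/n\ge 2\gamma E(d)+c/\sqrt{b+1}\Big)\ge1-\epsilon .$$

We do not know whether the logarithm in Theorem 2.2 is needed, or whether the unbounded ratio of Theorem 2.1 can occur with locations uniform on a square.

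The theorems are proved in Sections 3, 4 and 5. We use two standard tools.

*Concentration.* Suppose $Y_n$ is a function of the first $n$ customers that changes by at most a constant when one customer is changed. Then almost surely $|Y_n-\mathbb EY_n|\le n^{2/3}$ for all large $n$, by the inequality of McDiarmid (1989) and the Borel–Cantelli lemma. This applies to $M_n^*$ and $K_n^*$, since a customer can always be removed from a route and served alone.

*A maximal inequality* (van der Vaart 1998, Lemma 19.33). Let $X_1,\dots,X_m$ be i.i.d. Let $\mathcal F$ be a finite class of functions with $|f|\le\beta$, $\mathbb Ef^2\le\sigma^2$ and $\log(1+|\mathcal F|)\le H$. Then, for an absolute constant $C$,
$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_{k=1}^m\big(f(X_k)-\mathbb Ef\big)\Big|\le C\big(\sigma\sqrt{mH}+\beta H\big).\tag{2}$$

## 3 Proof of Theorem 2.1

Half of the customers will live in a dense square $A$ far from the depot, and half in a sparser square $B$ next to it. The time windows force customers to be served in nearby couples. A few kinds of couples fill a vehicle by themselves, so their two members must agree in load as well as in time and position. Such couples are much easier to form in $A$, and a nearly minimum fleet must form almost all of them there.

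The kinds of couples are arranged in cycles, so this preference determines where every other kind is formed. The loads then force the remaining vehicles to alternate between $A$ and $B$.

### 3.1 The Distribution

**Classes and patterns.** Let $i,j\in\{1,\dots,r\}$, with $j$ read modulo $r$, and let $\sigma\in\{0,1\}$. There are *early* classes $\mathsf E_{ij}$, *late* classes $\mathsf L_{ij}$ and *filler* classes $\mathsf F_{j\sigma}$. We call $i$ the *slot* of $\mathsf E_{ij}$ and $\mathsf L_{ij}$. The fillers have slot $r+1$. Define the *pairs*
$$S_{ij}=\{\mathsf E_{ij},\mathsf L_{ij}\},\qquad T_{ij}=\{\mathsf E_{ij},\mathsf L_{i,j+1}\}.$$
The $r$ *short patterns* are the pairs $T_{ii}$. The $2r$ *long patterns* are
$$P_{j\sigma}=\{\mathsf F_{j\sigma}\}\ \cup\bigcup_{i\equiv\sigma}S_{ij}\ \cup\bigcup_{i\not\equiv\sigma,\ i\ne j}T_{ij},$$
with congruences taken modulo 2. Every pair lies in exactly one pattern. Thus each early or late class lies in two patterns, and each filler class lies in one.

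Call the classes $\mathsf E_{ii}$ and $\mathsf L_{i,i+1}$ *heavy*, and the other early and late classes *light*. A heavy class of $P_{j\sigma}$ can come only from $S_{ij}$ with $i=j$ or $i=j-1\pmod r$. Since $r$ is even, each long pattern contains exactly one heavy class.

We now assign *nominal loads*. The light classes receive numbers in $(0,1/(20r))$. The classes $\mathsf E_{ii}$ and $\mathsf L_{i,i+1}$ receive $\frac12+\alpha_i$ and $\frac12-\alpha_i$, where $0<\alpha_i<1/20$. We choose the light loads and the $\alpha_i$ so that, together with 1, they are linearly independent over the rationals. Each filler receives the number in $(0,1)$ that brings the nominal load of its pattern to 1.

Call a set of classes *admissible* if it has at most one filler, and at most one early and one late class from each slot.

**Lemma 3.1** *An admissible set of nominal load exactly 1 is a pattern.*

*Proof.* Identify sets with their incidence vectors, and let $z$ be such a set. If $z$ has a filler, let $P$ be the long pattern containing it. Otherwise let $P=0$. The integer vector $z-P$ has no filler entries, and its nominal load is an integer. By linear independence it has no light entries, and its entries at $\mathsf E_{ii}$ and $\mathsf L_{i,i+1}$ agree. Thus
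$$z=P+\sum_i\kappa_iT_{ii}$$
with integers $\kappa_i$. As $P$ has at most one heavy class, it misses a class of each $T_{ii}$. Therefore every $\kappa_i\ge0$. All patterns have nominal load 1, so exactly one pattern occurs on the right. ∎

Let $\theta>0$ be the least distance from 1 of the nominal load of an admissible set that is not a pattern.

**Locations.** Put $\tau=1/(8r+8)$ and $\rho=\tau/(100r)$. Let $h>0$ be such that $\rho/h$ is an integer; it will be chosen last. Let $\mu$ be the equal mixture of the uniform laws on
$$A=[\tau/2,\ \tau/2+h]\times[0,h],\qquad B=[0,\rho]^2 .$$
Any two customers are within distance $\tau$, and $E(d)\le\tau/4+2\rho$.

**Parameters.** Put $p=1/(4r^2+2r)$ and $\nu=pn$. A customer belongs to each early or late class with probability $2p$, and to each filler class with probability $p$.

Fix an infinitely differentiable density $g\le2$ on $\mathbb R$ that is symmetric about $1/2$ and positive exactly on $(0,1)$. Let $G$ be its distribution function. Each customer draws independent variables $\xi,\zeta,\omega,\lambda$ from $g$. Put $t_i=(8i-4)\tau$. For a customer of slot $i$, set $s=(2+\omega)\tau$, $\;l-e-s=\lambda\tau$, and
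$$e+s=t_i+h\zeta\ \text{ (early or filler)},\qquad l-s=t_i+h\zeta\ \text{ (late)}.$$

The load of an early or late customer is its nominal load plus $\eta(\xi-\frac12)$. For a filler whose pattern has $a$ pairs, we instead add the sum of $2a$ independent copies of $\eta(\xi-\frac12)$. Here $\eta>0$ depends only on $r$, and is small enough that $4r\eta\le\theta$ and all loads lie in $(0,1)$.

This defines a law $\Phi$ on $\mathcal C$ with an infinitely differentiable density. Each of the $3r$ patterns has nominal load 1, so
$$\mathbb E\,w_k=3rp=3/(4r+2).\tag{3}$$

**Feasible routes.** The windows of slot $i$ lie in $[(8i-7)\tau,\,8i\tau]$. Different slots are therefore served in order, and there is always time to travel between them.

The service of an early or filler customer of slot $i$ always covers $[t_i+h-\tau,\,t_i]$. The service of a late customer always covers $[t_i+h,\,t_i+\tau]$. Hence the customers on a route have distinct classes, and these form an admissible set.

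An early customer and a late customer (primed) of the same slot must be served in that order. This is possible exactly when
$$\|y-y'\|\le h(\zeta'-\zeta).\tag{4}$$
We then call them a *couple*. Since $A$ and $B$ are more than $h$ apart, a couple lies entirely in $A$ or entirely in $B$.

Call a route *regular* if its classes form a pattern. The load of a route differs from its nominal load by at most $2r\eta\le\theta/2$. Consequently,
$$\text{every feasible irregular route has unused capacity at least }\theta/2.\tag{5}$$

### 3.2 An Upper Bound on the Fleet

The following matching estimate is classical; see Dudley (1982) and Karp, Luby and Marchetti-Spaccamela (1984). We include a proof for completeness. Vectors are ordered coordinatewise, and an *up-set* is a set closed under increase.

**Lemma 3.2** *Take two independent samples of $m$ uniform points in $[0,1)^q$. Match as many points $v$ of the first as possible to distinct points $v'\ge v$ of the second. The expected number of unmatched points is $O(\sqrt m)$ for $q=1$ and $O(m^{1-1/q})$ for $q=3,4$.*

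*Proof.* By Hall's theorem, the number of unmatched points of the first sample is the largest excess of the first sample over the second in an up-set. It suffices to bound $\mathbb E\sup_U|N(U)-m\operatorname{vol}U|$, where $U$ ranges over up-sets and $N$ counts one sample. For $q=1$ this is the Kolmogorov–Smirnov bound.

For $q\ge3$, let $U_j$ be the union of the dyadic cubes of side $2^{-j}$ contained in $U$. On each diagonal line of cubes, at most one cube meets both $U$ and its complement. Such cubes therefore have total volume at most $q2^{-j}$.

The set $U_j$ is described by $2^{j(q-2)}$ planar staircases, so it takes at most $4^{2^{j(q-1)}}$ values. It also determines $U_{j-1}$. By (2), the expected largest deviation over the sets $U_j\setminus U_{j-1}$ is
$$O\big(\sqrt{m2^{j(q-2)}}+2^{j(q-1)}\big).$$
Summing over $j\le J$, where $2^J$ is within a factor 2 of $m^{1/q}$, gives $O(m^{1-1/q})$ for up-sets made of cubes of side $2^{-J}$. Any up-set lies between two of these whose volumes differ by at most $q2^{-J}$. ∎

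**Lemma 3.3** *Take $m$ early and $m$ late independent customers of one slot, located uniformly in a square of side $h$. The following hold with absolute constants.*

*(a) Without looking at the loads, one can form disjoint couples that leave out $O(m^{2/3})$ customers in expectation.*

*(b) One can form disjoint couples with $\xi+\xi'\le1$ that leave out $O(m^{3/4})$ customers in expectation.*

*Proof.* Rescale the location to $(v_1,v_2)\in[0,1]^2$. Let $v_3$ be the fractional part of $G(\zeta)-2v_1-2v_2$. Let $v_4=G(\xi)$ for an early customer and $v_4=G(1-\xi)$ for a late one. These four coordinates are independent and uniform. Apply Lemma 3.2 to the first three for (a), and to all four for (b). In case (b), $v_4\le v_4'$ gives $\xi+\xi'\le1$.

It remains to check (4). The quantity $f=v_3+2v_1+2v_2-G(\zeta)$ lies in $\{0,\dots,4\}$. For two matched customers,
$$G(\zeta')-G(\zeta)+(f'-f)=(v_3'-v_3)+2(v_1'-v_1)+2(v_2'-v_2)\ \ge\ 2\|y-y'\|/h .$$
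Since $G(\zeta')-G(\zeta)<1$, the integer $f'-f$ is nonnegative. If it is zero, then (4) follows from $g\le2$.

Discard the matches with $f'>f$. Their number is at most the sum of $f'-f$ over all matches. Since $f$ has the same law in both samples, the expectation of this sum is at most four times the expected number of unmatched early customers. ∎

The point of the next lemma is that its constant does not depend on $h$.

**Lemma 3.4** *There is a constant $C_0$, depending only on $r$, such that for each $h$, almost surely $K_n^*\le3r\nu+C_0n^{3/4}$ for all large $n$.*

*Proof.* Assign each early or late customer in $A$ to the pair $T_{ij}$ containing its class. Assign each one in $B$ to the pair $S_{ij}$ containing its class. Every pair receives, in expectation, $\nu$ customers of each of its two classes.

Divide $B$ into squares of side $h$; the set $A$ is already such a square. For each pair and each square, equalize the numbers of early and late customers by setting aside those of highest index. This sets aside $O(\sqrt n)$ customers per pair and square in expectation.

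For the short patterns $T_{ii}$, apply Lemma 3.3(b). Each resulting couple has load at most 1 and receives a vehicle. Only the square $A$ is involved, so the expected number of customers left out is $O(rn^{3/4})$, with an absolute constant.

For all other pairs, apply Lemma 3.3(a) in each square. For each long pattern, still without looking at the loads, form as many *bundles* as possible, each consisting of one couple for every pair of the pattern. Retain equally many bundles and fillers of that pattern. Each pair supplies, up to an expected error $O(n^{2/3})$, exactly $\nu$ couples, and the filler count is $\nu$ up to an expected error $O(\sqrt n)$. Thus $O(n^{2/3})$ customers are left out in expectation. The constants in this paragraph may depend on $r$ and $h$.

Now condition on the classes, locations and time parameters. For each long pattern, the load perturbations of the bundles and the negated perturbations of the fillers are independent i.i.d. samples from the same continuous law. By Lemma 3.2 with $q=1$, all but an expected $O(\sqrt n)$ bundles can be given a filler so that the total load is at most 1. Each completed bundle is a feasible route.

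Serve every remaining customer alone. Each pattern is used at most $\nu$ times in expectation, so
$$\mathbb EK_n^*\le3r\nu+C(r)\,n^{3/4}+C(r,h)\,n^{2/3}.$$
Concentration finishes the proof. ∎

Since $\sum_kw_k\le M_n^*\le K_n^*$, Lemma 3.4 and (3) give $\gamma=3rp=3/(4r+2)$.

### 3.3 A Lower Bound on the Distance

Call a solution *lean* if it has at most $K_n^*+Dn^{3/4}$ vehicles. By the *couples of a solution* we mean those on its regular routes.

Almost surely, for all large $n$, each of the following is within $n^{2/3}$ of its mean:

- the total load, whose mean is $3r\nu$;
- the number of customers of each filler class, whose mean is $\nu$;
- the number of customers of each early or late class in each of $A$ and $B$, whose mean is $\nu$;
- the difference $\sum_{\rm late}\zeta-\sum_{\rm early}\zeta$, whose mean is 0.

We assume from now on that these estimates and the conclusion of Lemma 3.4 hold. There is then a constant $C_1$, *depending only on $r$ and $D$*, such that in every lean solution each of the following is at most $C_1n^{3/4}$:

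(i) the total unused capacity;

(ii) the number of customers on irregular routes;

(iii) the sum of $\zeta'-\zeta$ over the couples of the solution.

Indeed, (i) is the number of vehicles minus the total load. The bound on (ii) follows from (5), since a route has at most $2r+1$ customers. The sum in (iii) differs from $\sum_{\rm late}\zeta-\sum_{\rm early}\zeta$ by at most the number in (ii). Note that every term in (iii) is nonnegative, by (4).

The next step is a count of nearly perfect matches, of the kind used for lower bounds in random packing.

**Lemma 3.5** *For every $\epsilon>0$ one can choose $h$ so that, almost surely for all large $n$, every lean solution has at most $\epsilon\nu$ routes that form a short pattern in $B$.*

*Proof.* Put $X=6C_1/(\epsilon p)$ and $\delta=Xn^{-1/4}$. Call two customers in $B$, whose classes form a short pattern, a *tight match* if
$$0\le1-w-w'\le\delta,\qquad0\le\zeta'-\zeta\le\delta,\qquad\|y-y'\|\le h\delta .$$
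By (4), a short-pattern route in $B$ that is not a tight match has unused capacity greater than $\delta$ or has $\zeta'-\zeta>\delta$. By (i) and (iii), there are at most $2C_1n^{3/4}/\delta=\epsilon\nu/3$ such routes.

Let $H_n$ be the largest number of disjoint tight matches among all the customers. Given its class, the load of a late customer has density at most $2/\eta$. Hence
$$\mathbb EH_n\le n^2\cdot\frac{2\delta}{\eta}\cdot2\delta\cdot\frac{\pi h^2\delta^2}{\rho^2}=\frac{4\pi X^4h^2}{\eta\rho^2}\,n .$$
None of $X,\eta,\rho$ depends on $h$. We can therefore choose $h$ so that $\mathbb EH_n\le\epsilon\nu/3$. Changing one customer changes $H_n$ by at most 1, so almost surely $H_n\le2\epsilon\nu/3$ for all large $n$. ∎

We can now finish the proof of Theorem 2.1. Fix $h$ by Lemma 3.5 with $\epsilon=1/(6r)$, and take any lean solution. For a pair $Q$, let $N_A(Q)$ and $N_B(Q)$ count the couples of type $Q$ that the solution has in $A$ and in $B$. Write $\simeq$ for equality up to $O(n^{3/4})$, uniformly over lean solutions.

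By (ii) and the filler counts, each long pattern is used $\simeq\nu$ times. Thus $N_A(S_{ij})+N_B(S_{ij})\simeq\nu$. Counting all customers of class $\mathsf E_{ij}$ then gives $N_A(T_{ij})+N_B(T_{ij})\simeq\nu$.

Counting the customers of classes $\mathsf E_{ij}$ and $\mathsf L_{i,j+1}$ in $B$ gives
$$N_B(S_{ij})+N_B(T_{ij})\simeq\nu,\qquad N_B(T_{ij})+N_B(S_{i,j+1})\simeq\nu .$$
It follows that $N_B(T_{i,j+1})\simeq N_B(T_{ij})$. Going around the cycle in $j$, we obtain
$$N_A(S_{ij})\simeq N_B(T_{ij})\simeq N_B(T_{ii})\qquad\text{for all }i,j.$$
By Lemma 3.5, $\sum_iN_B(T_{ii})\le\nu/(6r)$. So, up to $O(n^{3/4})$, the solution has $r^2\nu$ couples of the types $T_{ij}$, at most $\nu/6$ of them are in $B$, and at most $\nu/6$ couples of the types $S_{ij}$ are in $A$.

Associate a *section* of a route with each $T$-couple. On a short-pattern route, the section is the whole route. On a long-pattern route, a $T$-couple in slot $i$ has $S$-couples in slots $i-1$ and $i+1$, whenever these lie in $\{1,\dots,r\}$. Its section runs from the late customer of slot $i-1$, or the depot if $i=1$, to the early customer of slot $i+1$, or the depot if $i=r$. Different sections share no edge, and each $S$-couple borders at most two of them.

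Therefore at least
$$\Big(r^2-\frac16-\frac26\Big)\nu-O(n^{3/4})$$
sections begin and end in $B$, which contains the depot, and visit $A$ in between. Each of them has length at least $\tau-4\rho$. By (1), and since $\gamma n=3r\nu$,
$$\liminf_{n\to\infty}\frac{Z_n^*(Dn^{3/4})}{Z_n^*}\ \ge\ \frac{(r^2-\frac12)(\tau-4\rho)}{6r(\tau/4+2\rho)}\ \ge\ \frac23\Big(r-\frac1{2r}\Big)\Big(1-\frac{0.12}{r}\Big)\ \ge\ \frac{2r}3-\frac16 .$$
The last expression equals $1/(2\gamma)-1/2$. This proves Theorem 2.1. ∎

## 4 Proof of Theorem 2.2

As in Bramel and Simchi-Levi (1996), we divide the region into small cells and serve each cell separately. What is needed is an accurate bound on the number of vehicles in a cell. We obtain it by rounding a linear program and then bounding its dual uniformly. In this section constants depend only on $\mu$ and $\Phi$.

A *placement* of $x=(w,e,s,l)$ is a pair of points
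$$z=(t,W),\quad z'=(t+s,W+w),\qquad e\le t\le l-s,\quad0\le W\le1-w .$$
They record the time and the accumulated load before and after service. A *potential* is a nondecreasing step function $\pi:\mathbb R^2\to[0,1]$. Let $u_\pi(x)$ be the minimum of $\pi(z')-\pi(z)$ over the placements of $x$, or 1 if there are none.

The values of $u_\pi$ for the customers on one machine sum to at most 1, by telescoping. Thus $u_\pi$ plays the role of a dual feasible function in bin packing, and the law of large numbers gives
$$\mathbb Eu_\pi(x)\le\gamma\qquad(x\sim\Phi).\tag{6}$$

For $\delta\ge0$ put $x^\delta=x+\delta(2,-1,2,1)$, and write $\mathbf 1=(1,1)$. If $(z,z')$ is a placement of $x^\delta$, then $(z+\delta\mathbf 1,z'-\delta\mathbf 1)$ is a placement of $x$. Consequently,
$$\pi(\cdot)\le\tilde\pi(\cdot+\delta\mathbf 1)\ \text{ and }\ \tilde\pi(\cdot)\le\pi(\cdot+\delta\mathbf 1)\quad\Longrightarrow\quad u_\pi(x)\le u_{\tilde\pi}(x^\delta).\tag{7}$$

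In particular $u_\pi(x^\delta)$ is nondecreasing in $\delta$. If $f$ is nondecreasing with values in $[0,1]$, the integral of $f(t+\delta)-f(t)$ over any interval is at most $\delta$. Apply this on each line parallel to $(2,-1,2,1)$. Since $\Phi$ has a bounded density on the compact convex set $\mathcal C$, we get
$$\mathbb E\big[u_\pi(x^{a+\delta})-u_\pi(x^a)\big]\le C\delta\qquad\text{for all }\pi\text{ and all }a,\delta\ge0.\tag{8}$$

Let $R=2^J\ge4$ and $\Gamma=\{0,1/R,\dots,2-1/R\}^2$. Let $\lfloor z\rfloor_j$ be $z$ with each coordinate rounded down to a multiple of $2^{-j}$. Extend each nondecreasing function $\Gamma\to[0,1]$ to the plane by evaluating it at the point of $\Gamma$ nearest to $\lfloor z\rfloor_J$. Let $\Pi$ be the resulting set of potentials.

**Lemma 4.1** *Any customers with parameters $x_1,\dots,x_m\in\mathcal C$, located in a set of diameter at most $1/R$, can be served by at most*
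$$\max_{\pi\in\Pi}\sum_{k=1}^mu_\pi\big(x_k^{2/R}\big)+CRJ$$
*vehicles.*

*Proof.* Replace each placement $(z,z')$ by an *arc* in $\Gamma$, with tail $\lfloor z\rfloor_J$ and head $\lfloor z'\rfloor_J+(2/R)\mathbf 1$. Suppose that one arc has been chosen for each customer. A sequence of customers in which each head is at most the next tail is a feasible route. Indeed, the loads telescope, and time at least $1/R$ remains for each trip.

Match as many heads as possible to tails above them. Every head is strictly above its own tail, so the matching splits the customers into such sequences, one for each unmatched head. By Hall's theorem their number is $\max_U\ell_U$. Here $U$ ranges over the up-sets of $\Gamma$, and $\ell_U$ is the number of heads in $U$ minus the number of tails in $U$.

Now let each customer choose a convex combination of its arcs, so that $\ell_U$ is linear in the weights. By the minimax theorem, the least fractional value of $\max_U\ell_U$ equals
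$$\max_\pi\sum_k\ \min_{\text{arcs of }k}\big(\pi(\text{head})-\pi(\text{tail})\big),$$
where $\pi$ ranges over mixtures of indicators of up-sets. A placement $(z,z')$ of $x_k^{2/R}$ yields an arc of customer $k$ with head $\lfloor z'\rfloor_J$ and tail at least $\lfloor z\rfloor_J$. So the $k$th minimum is at most $u_\pi(x_k^{2/R})$.

We round the weights by the method of Beck and Fiala (1981). Consider the forms $\ell_Q$, defined in the same way, for the dyadic subsquares $Q$ of $\Gamma$. Their coefficients lie in $\{0,\pm1\}$, and each weight occurs in at most $L=2(J+2)$ of them.

Suppose $f>0$ weights are fractional. Hold fixed the integral weights, the total weight of each customer, and each form containing more than $2L$ fractional weights. The customers impose at most $f/2$ equations on the fractional weights, and the forms impose fewer than $f/2$. We can thus move until another weight becomes integral. When all weights are integral, each $\ell_Q$ has changed by at most $2L$.

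Finally, an up-set $U$ is the disjoint union of its maximal dyadic subsquares. Each of these is $\Gamma$ itself or a child of a square that meets both $U$ and its complement. At the level with $a\times a$ squares, at most $2a$ squares meet both. Hence $U$ is a union of $O(R)$ squares, and $\ell_U$ has changed by $O(RJ)$. ∎

The next lemma refines the values and the argument of a potential separately. It is in the spirit of the entropy bounds of Gao and Wellner (2007) for monotone functions.

**Lemma 4.2** *If $x_1,\dots,x_m$ are i.i.d. with law $\Phi$, then*
$$\mathbb E\max_{\pi\in\Pi}\sum_{k=1}^mu_\pi\big(x_k^{2/R}\big)\le\gamma m+C\big(m/R+J^2\sqrt m+RJ\big).$$

*Proof.* For $0\le i,j\le J$ put
$$\pi_{ij}(z)=2^{-i}\big\lfloor2^i\pi(\lfloor z\rfloor_j)\big\rfloor,\qquad f_{ij}(x)=u_{\pi_{ij}}\big(x^{2/R}\big).$$
Put $f_{ij}=0$ if $i=-1$ or $j=-1$. We claim that
$$|f_{ij}-f_{i-1,j}|\le2^{-i},\qquad\mathbb E|f_{ij}-f_{i,j-1}|\le C2^{-j}.$$
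The first bound is trivial for $i=0$, and otherwise follows from $0\le\pi_{ij}-\pi_{i-1,j}\le2^{-i}$. The second is trivial for $j=0$. For $j\ge1$, the potentials $\pi_{ij}$ and $\pi_{i,j-1}$ satisfy the hypothesis of (7) with $\delta=2^{1-j}$. Hence
$$|f_{ij}(x)-f_{i,j-1}(x)|\le\big[f_{ij}(x^\delta)-f_{ij}(x)\big]+\big[f_{i,j-1}(x^\delta)-f_{i,j-1}(x)\big],$$
and (8) applies.

The mixed difference $\Delta_{ij}=f_{ij}-f_{i-1,j}-f_{i,j-1}+f_{i-1,j-1}$ therefore satisfies $|\Delta_{ij}|\le2^{1-i}$ and $\mathbb E\Delta_{ij}^2\le C2^{-i-j}$. It is determined by $\pi_{ij}$, which is described by $2^i$ staircases of $O(2^j)$ steps each. As $\pi$ varies, there are thus at most $\exp(C2^{i+j})$ different functions $\Delta_{ij}$. By (2),
$$\mathbb E\max_\pi\Big|\sum_k\big(\Delta_{ij}(x_k)-\mathbb E\Delta_{ij}\big)\Big|\le C\big(\sqrt m+2^j\big).$$

Now $f_{JJ}=\sum_{i,j}\Delta_{ij}$, and $f_{JJ}(x)$ is within $1/R$ of $u_\pi(x^{2/R})$. By (6) and (8), $\mathbb Ef_{JJ}\le\gamma+C/R$. Summing over $i$ and $j$ proves the lemma. ∎

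To prove Theorem 2.2, take $R$ within a factor 2 of $n^{1/4}/\log n$. Partition the support of $\mu$ into $O(R^2)$ cells of diameter at most $1/R$. Let cell $c$ contain $m_c$ customers, and let $V_c$ be the least number of vehicles that can serve them.

Parameters are independent of locations, so the two lemmas apply in each cell. By the Cauchy–Schwarz inequality, $\sum_c\sqrt{m_c}=O(R\sqrt n)$. The error terms therefore add up to
$$O\big(n/R+J^2R\sqrt n+R^3J\big)=O(n^{3/4}\log n).$$
By concentration, almost surely for all large $n$,
$$\sum_cV_c\le\gamma n+O(n^{3/4}\log n),\qquad K_n^*\ge M_n^*\ge\gamma n-n^{2/3}.$$
Thus the cell-by-cell solution uses $O(n^{3/4}\log n)$ spare vehicles.

Let $\bar d_c$ be the supremum of $\|y\|$ over cell $c$, and put $Y_n=2\sum_c\bar d_cV_c$. The solution has length at most $Y_n+n/R$. The same estimates give
$$\mathbb EY_n\le2\gamma n\big(E(d)+1/R\big)+O(n^{3/4}\log n).$$
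Changing one customer changes $Y_n$ by at most $4d_{\max}$. Hence the length is almost surely at most $2\gamma E(d)n+o(n)$. The matching lower bound is (1). ∎

## 5 Proof of Theorem 2.3

*Part (a).* We use the grouping idea of Fernandez de la Vega and Lueker (1981). Fix $\delta\in(0,1)$ and an integer $b\ge1$. Partition the support of $\mu$ into $t$ cells of diameter at most $\delta$. Take an optimal bin packing that depends only on the loads, and label each bin independently with a random cell, chosen according to $\mu$.

Sort the customers of load at least $\delta$ by nonincreasing load, and cut the list into groups of $b$; the last group may be smaller. Serve the first group with $b$ spare vehicles. Move the customers of each later group into the places vacated by the preceding group. Every such assignment respects the capacities. Choose one that puts as many customers as possible in bins labeled with their own cell.

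Condition on the loads. The number of places of a full group that carry label $c$ has mean $b\mu(c)$. Its variance is at most $b\mu(c)/\delta$, because a bin contains at most $1/\delta$ of these places. The number of customers of the next full group in cell $c$ is independent of it, with the same mean and with variance at most $b\mu(c)$. So the expected number of misplaced customers in a full group is at most
$$\sum_c\sqrt{2b\mu(c)/\delta}\le\sqrt{2bt/\delta}.$$

Each vehicle first serves its correctly placed customers. Every other customer adds at most $2d_{\max}$ to the length; this covers those of load below $\delta$ and those of the first and last groups. Therefore
$$\mathbb EZ_n^*(b)\le2\big(E(d)+\delta\big)\mathbb EK_n^*+\delta n+2d_{\max}\Big(n\,\mathbb P(w_1<\delta)+n\sqrt{2t/(b\delta)}+2b\Big).$$
Let $n\to\infty$, then $b\to\infty$, then $\delta\to0$. This gives $\limsup\mathbb EZ_n^*(b_n)/n\le2\gamma E(d)$. Since $Z_n^*(b_n)\ge Z_n^*$, part (a) follows from (1).

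*Part (b).* We use the following result of Bentley et al. (1984); see also Coffman et al. (2000). For loads uniform on $(0,u]$ with fixed $u<1$, the expected waste $\mathbb E(M_n^*-\sum_kw_k)$ of an optimal bin packing is bounded in $n$.

Thus $\gamma=u/2$, and there is an $a_0\ge1$ such that the optimal waste is at most $a_0$ with probability at least $1-\epsilon/2$. On this event, every solution with at most $b$ spare vehicles has total unused capacity at most $a=a_0(b+1)$.

Let such a solution have $V$ routes, of which $V_1$ have one customer and $V_2$ have two. Then $V_1\le a/(1-u)$ and $V_2\ge3V-n-2V_1$. Put $\kappa=(3u/2-1)/4>0$. Since $V\ge\sum_kw_k$, we have $V_2\ge3\kappa n$ outside a further event of vanishing probability. At most $\kappa n$ of these routes have unused capacity greater than $a/(\kappa n)$.

The expected number of pairs of customers with $0\le1-w-w'\le a/(\kappa n)$ and $\|y-y'\|\le\delta$ is $O(a\delta^2n)$. Take $\delta=c_1/\sqrt a$, with $c_1>0$ small and independent of $b$. By Markov's inequality, there are at most $\kappa n$ such pairs with probability at least $1-\epsilon/2$. Then at least $\kappa n$ routes consist of two customers more than $\delta$ apart.

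Every route has length at least $2\sum w_kd_k$, the sum being over its customers. For a route with two customers at distances $d\ge d'$ from the depot, we have $wd+w'd'\le ud+(1-u)d'$. Its length therefore exceeds this bound by at least
$$\|y-y'\|-(2u-1)(d-d')\ \ge\ 2(1-u)\|y-y'\| .$$
Hence, with probability at least $1-\epsilon-o(1)$,
$$Z_n^*(b)\ge2\sum_{k=1}^nw_kd_k+2(1-u)\kappa c_1\,n/\sqrt a .$$
Since $\frac2n\sum_kw_kd_k\to2\gamma E(d)$ almost surely, part (b) follows. ∎
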